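# Conditional and Warm-start Cubic Lower Bounds for Robust Route Verification under Overlapping Knapsack Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how fast one can check that a route with $n$ arcs meets its time windows for all travel times in an uncertainty set. Campos, Coelho and Munari do so by maximizing the delay on each of the $O(n^2)$ subpaths, which takes cubic time when one maximization takes linear time. We show that two families of disjoint knapsacks, such as delay budgets by origin zone and by destination zone, can make these maximizations evaluate any Boolean circuit. Their method runs in time $n^{3+o(1)}$ for such sets, and time $n^{3-\varepsilon}$ is impossible unless satisfiability of general circuits can be decided exponentially faster than by enumeration. Both bounds omit factors polynomial in the bit length. Without any hypothesis, we construct routes on which every implementation of the method by warm-started simplex pivots, or by single-arc changes to a realization, takes $\Omega(n^3)$ steps. Finally, under the 3-Orthogonal Vectors hypothesis in logarithmic dimension, for each $\varepsilon>0$ some fixed number of weighted knapsack constraints rules out time $O(n^{3-\varepsilon})$.

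**Keywords:** vehicle routing, time windows, robust optimization, knapsack uncertainty, lower bounds.

## 1 Introduction

Exact and heuristic methods for the robust vehicle routing problem with time windows (RVRPTW) repeatedly test whether a given route is robust feasible. Under demand uncertainty, the test is one linear maximization over the uncertainty set. Under travel-time uncertainty, waiting can absorb a delay, so one maximization is not enough. This paper concerns the cost of that difference.

Agra et al. [1] gave a dynamic program for the cardinality-constrained set, and Munari et al. [2] turned such recursions into a compact formulation. Bartolini et al. [3] treated a single knapsack. Campos, Coelho and Munari [4] recently covered all compact convex sets, by showing that it suffices to maximize the total delay on each subpath. They report $O(n^3)$ time for disjoint knapsacks and similar bounds for four other sets.

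Since neighboring subpaths differ in one arc, it is natural to try to share work between them. For the five sets of [4] this succeeds, through incremental updates like those of Subramanyam et al. [5]. Sets with overlapping budgets have also been studied, by Poss [6] for combinatorial problems and by Pessoa et al. [7] for routing with uncertain demand. The method of [4] applies to them, but we know of no earlier result on whether it can be accelerated there. The NP-hardness theorem of Pessoa et al. [8] for time windows concerns finding a robust path, not checking a given one.

The closest lower bounds concern maximum flows. Krauthgamer and Trabelsi [9] proved a conditional cubic bound for all-pairs maximum flow in sparse digraphs. They split the variables of a CNF formula into three groups, as we will do for a circuit. Dahlgaard [10] and Saranurak and Wang [11] obtained conditional bounds under edge insertions. The simulation of circuits by geometrically scaled capacities goes back to Goldschlager et al. [12].

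A route check differs from these problems in three respects. It returns a single bit, its subproblems are intervals of one sequence, and it compares their values only with thresholds of the form $A_i+A'_j$. Our constructions make the whole cost of a computation take this additive form, except for its output.

The choice of hypothesis also matters. Recent preprints refute the strong exponential time hypothesis (SETH; see [13]) and the 3SUM and APSP hypotheses [14]. Following the approach of Abboud et al. [15], our main reduction starts from circuits instead of CNF formulas.

Our contributions are listed below, with factors polynomial in the bit length omitted.

- A construction in which worst-case delays evaluate an arbitrary circuit. The uncertainty set is the intersection of two of the knapsack sets of [4] (Theorem 3.1).
- A proof that the exponent 3 is optimal for these intersections, unless circuit satisfiability admits an exponential speedup. If the arcs have at most $n^\kappa$ different patterns of knapsack membership, the optimal exponent under the same hypothesis is $2+\kappa$ (Theorem 3.2).
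- An unconditional $\Omega(n^3)$ bound for solving the subpath problems by warm-started pivots or single-arc changes, in any order (Theorem 3.3).
- A proof, under the 3-Orthogonal Vectors hypothesis in logarithmic dimension, that no exponent below 3 is achievable for all fixed numbers of weighted knapsacks (Theorem 4.1). It uses an encoding lemma of Saha, Xu and Ye [16].

Section 2 defines the problem and the hypotheses. Section 3 treats two families of knapsacks, Section 4 treats a fixed number of weighted knapsacks, and Section 5 concludes. The proofs are in the appendices.

## 2 Problem definition and uncertainty sets

### 2.1 The route check

A route visits nodes $0,1,\ldots,n$, of which the first and last are depots. Arc $e$ goes from node $e-1$ to node $e$ and has nominal time $\bar t_e$, including service. Node $p$ has a nonempty window $[w^a_p,w^b_p]$, with $w_0^a=0$. For a deviation vector $\eta\in U$, service starts at times

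$$\tau_0=0,\qquad \tau_p=\max\{w^a_p,\ \tau_{p-1}+\bar t_p+\eta_p\}.$$

The *route check* asks whether $\tau_p\le w^b_p$ for all $p$ and all $\eta\in U$. Define $h(s,p)=\max_{\eta\in U}\sum_{e=s+1}^p\eta_e$. Unrolling the recursion, as in [4, Eq. (33)], shows that the answer is yes exactly when

$$w^a_s+\sum_{e=s+1}^p\bar t_e+h(s,p)\le w^b_p,\qquad 0\le s<p\le n. \tag{1}$$

Algorithm 1 of [4] tests these inequalities in turn. The sets below are separable in the sense of [4], so the algorithm skips $s$ unless nominal service at $s$ starts at $w^a_s$.

All data are integers of at most $B$ bits, where $B\ge\log n$. Running times refer to a word RAM. Logarithms are binary, and $u^+=\max\{u,0\}$.

### 2.2 Uncertainty sets

#### 2.2.1 Weighted knapsack set ($U_K$).

Given an index set $L$ of size $K$ and nonnegative data, let

$$U_K=\Big\{\eta \;\Big|\; \eta_e=\hat t_e\xi_e;\ \ \xi\in[0,1]^n;\ \ \sum_e a_{le}\xi_e\le\Delta_l,\ l\in L\Big\}.$$

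Linear programming duality gives

$$h(s,p)=\min_{\lambda\ge0}\Big\{\sum_{l\in L}\Delta_l\lambda_l+\sum_{e=s+1}^p\Big(\hat t_e-\sum_{l\in L}a_{le}\lambda_l\Big)^+\Big\}. \tag{2}$$

For fixed $K$, one value $h(s,p)$ can be computed in $O(n)$ arithmetic operations [17]. The method of [4] then takes $O(n^3)$ operations.

#### 2.2.2 Double knapsack set ($U_{2\Delta}$).

Let $L$ consist of two families $L_1$ and $L_2$. Each $l\in L$ has a set $S_l$ of arcs, and the sets within a family are pairwise disjoint. Define

$$U_{2\Delta}=\Big\{\eta\;\Big|\;0\le\eta\le\hat t;\ \ \sum_{e\in S_l}\eta_e\le\Delta_l,\ l\in L_1\cup L_2\Big\}.$$

This is the intersection of two knapsack sets of [4], since arcs missed by a family can be put in an extra knapsack with a nonbinding budget. Formula (2) applies with $a_{le}=\hat t_e$ for $e\in S_l$ and $a_{le}=0$ otherwise. Two arcs have the same *type* if they belong to the same knapsacks.

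### 2.3 Hypotheses

Each gate of a circuit may compute any Boolean function of two earlier wires, which need not be distinct. A wire is an input bit or a gate.

**Hypothesis 1 (circuit satisfiability).** There is no $\delta>0$ such that satisfiability of circuits with $\nu$ inputs and $g\ge\nu$ gates can be decided in time $2^{(1-\delta)\nu}g^{O(1)}$.

**Hypothesis 2 (3-Orthogonal Vectors).** For every $\delta>0$ there is a constant $c$ for which the following problem has no $O(N^{3-\delta})$ algorithm. Given three lists of $N$ binary vectors of dimension at most $c\log N$, decide whether there are $x,y,z$, one from each list, with $\sum_r x_ry_rz_r=0$.

We know of no refutation of either; see [18] for recent work that uses hypotheses of both kinds. A failure of Hypothesis 1 would speed up generic exhaustive search exponentially, including key search for ciphers. Hypothesis 2 was formerly derived from SETH and must now be assumed directly. It is used only in Section 4.

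## 3 Lower bounds for the double knapsack set

Call a route *staged* if its arcs form consecutive nonempty blocks

$$P_{N-1},\ldots,P_1,\ P_0,\ P'_1,\ldots,P'_{N-1},$$

preceded and followed by at least one arc without deviation. The block $P_0$ is the *core*. For $0\le i,j<N$, let $I_{ij}$ be the subpath consisting of the core, the $i$ blocks before it and the $j$ blocks after it. Its first node is $s_i$ and its last node is $p_j$. Put $h_{ij}=h(s_i,p_j)$.

Time windows can compare these $N^2$ values with any additive thresholds.

**Proposition 1.** *Consider a staged route with a set of Section 2.2, and integers $A_i,A'_j$. Put $G=1+\sum_e\hat t_e+\max_i|A_i|+\max_j|A'_j|$. There are explicit integer nominal times and windows in $[0,(n+3)G]$ for which the route is robust feasible if and only if*

$$h_{ij}\le A_i+A'_j\quad\text{for all } i,j.$$

*Inequality (1) is tight for $(s_i,p_j)$ when $h_{ij}=A_i+A'_j$. If $A_i$ is nondecreasing in $i$, then Algorithm 1 of [4] skips none of the nodes $s_i$.*

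*Proof.* See Appendix A. □

For $N=2^k$ with $k\ge1$, let $x^0=0,x^1,\ldots,x^{N-1}$ be a Gray code. This is a listing of $\{0,1\}^k$ in which consecutive vectors differ in one bit.

**Theorem 3.1.** *Let $C$ be a circuit with inputs $x,y\in\{0,1\}^k$, $g$ gates, depth $D$ and outputs $C_1,\ldots,C_q$. There are a staged route with a double knapsack set, an integer $h_0$, and a positive integer $M\le(g+q)24^{D+2}$ such that*

$$h_{ij}=h_0+2M(i+j)+\sum_{u=1}^q C_u(x^i,x^j),\qquad 0\le i,j<N. \tag{3}$$

*Moreover:*

*(a) The core has $O(g+q+k)$ arcs, and every other block has two. There are $O(g+q+k)$ knapsacks and arc types. All deviations and budgets are at most $2(N+1)M$. The construction takes $O(N+g+q)$ arithmetic operations.*

*(b) The core contains a probe arc with $\hat t=1$ for each output $u$. In every realization attaining $h_{ij}$, its deviation is $C_u(x^i,x^j)$. In every optimal dual solution, its reduced cost is $2C_u(x^i,x^j)-1$.*

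*Proof.* See Appendix B. □

The idea is that a knapsack with spare budget fills its smaller neighbors through the arcs they share. A neighbor therefore keeps spare budget only if none of its larger neighbors has any, so it acts as a NOR gate. We group knapsacks of equal budget so that exactly one in each group has spare budget, which makes the total independent of the values computed. Each outer block flips one input bit and adds the fixed amount $2M$.

**Theorem 3.2.** *Fix a rational $\kappa\in(0,1]$. Consider the route check for double knapsack sets with at most $n^\kappa$ arc types, which is no restriction when $\kappa=1$.*

*(a) It can be solved in time $n^{2+\kappa+o(1)}B^{O(1)}$.*

*(b) If it can be solved in time $n^{2+\kappa-\varepsilon}B^{O(1)}$ for some $\varepsilon\in(0,1]$, then circuit satisfiability can be decided in time $2^{(1-\varepsilon/3)\nu}g^{O(1)}$, contrary to Hypothesis 1.*

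*(c) If the time bound in (b) is achieved only for instances whose data are at most $n^5$, the same speedup follows for circuits of depth at most $\nu/15$.*

*Proof.* See Appendix C. □

**Remark.** *The cubic bound holds when the two families limit the delay on arcs leaving and entering each zone of a partition of the nodes. Create one zone per knapsack and one neutral zone, and insert an arc without deviation between any two consecutive arcs. Place the tail of each original arc in the zone of its $L_1$-knapsack and its head in the zone of its $L_2$-knapsack, using the neutral zone if there is none. Make all other zone budgets nonbinding. The values $h_{ij}$ are unchanged, and the route at most doubles in length.*

The next result needs no hypothesis. All subpath problems have the same feasible polytope, so one may try to solve each from the solution of another. A *warm-start scheme* begins with one state. In each step it selects any state generated so far and modifies it. We allow two kinds of scheme:

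- The states are vectors $\eta$, and a step changes one coordinate. A subpath is solved when a worst-case realization for it is generated.
- The states are simplex bases, which label each variable as basic, at its lower bound, or at its upper bound. A step is a pivot or a bound flip, and so relabels at most two variables. A subpath is solved when a primal and dual feasible basis for it is generated.

Intermediate states need not be feasible, and choosing the next step is free.

**Theorem 3.3.** *For every $N=2^k\ge2$ there is a robust feasible route with $n=\Theta(N)$ arcs, a double knapsack set and data bounded by a polynomial in $n$, with the following properties. It has $N^2$ subpaths on which (1) is tight, and Algorithm 1 of [4] evaluates all of them. Every warm-start scheme that solves these subpaths takes at least $N^3/4$ steps.*

*Proof.* See Appendix D. □

## 4 Lower bound for a fixed number of knapsacks

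In Section 3, the number of knapsacks grows with the route. With weighted constraints and Hypothesis 2, it need not grow.

**Theorem 4.1.** *Let $\varepsilon\in(0,1]$. Suppose that, for every fixed $K$, the route check for $U_K$ with polynomially bounded data can be solved in time $O(n^{3-\varepsilon})$. Then, for every $c$, the problem in Hypothesis 2 can be solved in time $O(N^{3-\varepsilon/2})$. Hence, under Hypothesis 2, for every $\varepsilon>0$ there is a fixed $K$ that admits no $O(n^{3-\varepsilon})$ route check.*

*Proof.* See Appendix E. □

Here each dual price carries many bits. The core stores lookup tables, and the two ends of a subpath select an entry of each table. The remaining core arcs test the selected entries against the third list of vectors.

Table 1 collects the bounds. Its first row follows by fixing $s$ and increasing $p$, since each new arc changes one term of the closed form in [4]. The same sweep takes $O(n^2\log n)$ operations or fewer for the other four sets of [4], when the number of factors or scenarios is fixed. Our cubic bounds therefore do not apply to those five sets.

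Table 1: Bounds for the route check, omitting factors polynomial in $B$

| Uncertainty set | Upper bound | Lower bound | Assumption |
|---|---|---|---|
| One family of disjoint knapsacks | $O(n^2)$ | none claimed | – |
| $U_{2\Delta}$ | $n^{3+o(1)}$ | no $n^{3-\varepsilon}$ | Hypothesis 1 |
| $U_{2\Delta}$ with at most $n^\kappa$ types | $n^{2+\kappa+o(1)}$ | no $n^{2+\kappa-\varepsilon}$ | Hypothesis 1 |
| $U_{2\Delta}$, Algorithm 1 with warm starts | $O(n^3)$ coordinate changes | $\Omega(n^3)$ changes or pivots | none |
| $U_K$ with $K$ fixed | $O(n^3)$ | no $n^{3-\varepsilon}$ for $K\ge K(\varepsilon)$ | Hypothesis 2 |

## 5 Conclusion

One family of knapsacks lets the subpath problems share almost all of their work. Under Hypothesis 1, a second family removes this advantage, and solving each subpath from scratch is optimal up to subpolynomial factors. For these sets, checking time windows costs a factor $n^{2-o(1)}$ more than checking capacity under the same kind of uncertainty.

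These are asymptotic worst-case results, and they do not predict running times on benchmark instances. The constant $K(\varepsilon)$ in Theorem 4.1 is large. The best exponent for small $K$ remains open, as does the complexity of the check when the zones have a planar adjacency graph.

## Appendix A Proof of Proposition 1

*Proof.* Give every arc nominal time $G$, and set

$$w^a_{s_i}=(s_i+1)G-A_i,\qquad w^b_{p_j}=(p_j+1)G+A'_j.$$

All other opening times are $0$, and all other closing times are $(n+3)G$. No node is both an $s_i$ and a $p_j$, so every window is nonempty. There are three cases for a pair $(s,p)$ in (1).

- If $(s,p)=(s_i,p_j)$, the inequality reads $h_{ij}\le A_i+A'_j$.
- If $p$ is not one of the $p_j$, then $w^a_s\le(s+2)G$ and $h(s,p)\le G$. The left side is at most $(p+3)G\le w^b_p$.
- If $p=p_j$ and $s$ is not one of the $s_i$, the left side is at most $p_jG+\sum_e\hat t_e\le w^b_{p_j}$.

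This proves the equivalence and the claim about tightness.

The nominal service start at $s_i$ is $\max_{s\le s_i}\{w^a_s+(s_i-s)G\}$. For $s=s_{i'}$ with $i'\ge i$, the term equals $(s_i+1)G-A_{i'}$. Every other term is at most $s_iG$. If $A$ is nondecreasing, the maximum is therefore $w^a_{s_i}$. □

**Remark.** *Give the arcs outside the route nominal time $G$ and no deviation. All nominal and maximum times then lie in $[G,2G]$, so both triangle inequalities assumed in [4] hold.*

## Appendix B Proof of Theorem 3.1

We first put (2) in binary form. The *price* of knapsack $l$ is $\lambda_l$, and the reduced cost of an arc $e$ of the subpath is $1-\sum_{l:e\in S_l}\lambda_l$.

**Lemma B.1.** *Consider a double knapsack set with positive budgets, and a subpath $I$ whose arcs all have $\hat t_e>0$. Its worst-case delay is $\sum_l\Delta_l+\min_{\mu\in\{0,1\}^L}\Phi(\mu)$, where*

$$\Phi(\mu)=\sum_{e\in I}\hat t_e\prod_{l:\,e\in S_l}\mu_l-\sum_l\Delta_l\mu_l.$$

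*If $\Phi$ has a unique minimizer $\mu^*$, then $\lambda=\mathbf 1-\mu^*$ is the unique minimizer in (2).*

*Proof.* Problem (2) is equivalent to minimizing $\sum_l\Delta_l\lambda_l+\sum_{e\in I}\hat t_e\pi_e$ over $\lambda,\pi\ge0$, subject to $\pi_e+\sum_{l:e\in S_l}\lambda_l\ge1$ for $e\in I$. Each arc lies in at most one knapsack of each family, so the constraint matrix is totally unimodular. All costs are positive, so the optimal face lies in the unit cube. Its vertices are therefore binary, and at each of them $\pi_e=\prod_{l:e\in S_l}(1-\lambda_l)$. Substituting $\mu=\mathbf 1-\lambda$ proves both claims. □

*Proof of Theorem 3.1.* Append to each output a *final* AND gate, both of whose inputs are that output. The circuit now has $\gamma=g+q$ gates and depth at most $D+1$.

**Weights.** In reverse topological order, give each wire $u$ the weight

$$m_u=2+12\sum_{v\text{ reads }u}m_v,$$

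where a gate that reads $u$ twice is counted twice. Thus $m_u$ is the sum of $2\cdot12^r$ over all directed paths starting at $u$, where $r\ge0$ is the length of the path. There are at most $\gamma2^r$ such paths of length $r$, as one sees by tracing them back from their last wire. Hence $M:=\max_um_u\le\gamma24^{D+2}$. Put $W=(N+1)M$.

**Knapsacks.** We create the following knapsacks and specify which of them are *active* for an input $(x,y)$.

- For each wire $v$ and $c\in\{0,1\}$, a knapsack $[v,c]\in L_1$. It is active when $v$ has value $c$.
- For each gate $v$ and $a,b\in\{0,1\}$, a knapsack $[v,a,b]\in L_2$. It is active when the first and second inputs of $v$ have values $a$ and $b$.
- For each input bit $v$ and $c\in\{0,1\}$, a knapsack $[v,c]'\in L_2$. It is active when $[v,c]$ is not. We call $\{[v,c],[v,c]'\}$ a *switch*.

For a gate $v$, the two knapsacks $[v,c]$ have budget $m_v$, and the four knapsacks $[v,a,b]$ have budget $3m_v$. We call these *gate knapsacks*. In each of the $4k$ switches, the member that is active for the all-zero input has budget $W$, and the other has budget $W-M$.

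**Core.** For a gate $v$ computing $f(u,u')$ and each pair $(a,b)$, create three *links*:

$$[u,1-a]\to[v,a,b],\qquad [u',1-b]\to[v,a,b],\qquad [v,a,b]\to[v,1-f(a,b)].$$

The links form an acyclic multigraph on the knapsacks. By construction, a gate knapsack is active exactly when none of its predecessors is active. The core consists of the following arcs, in any order:

- for each link $l'\to l$, an arc in $S_{l'}\cap S_l$ with $\hat t=2\Delta_l$;
- for each final gate $v$, a probe arc in $[v,1]$ and $[v,1,1]$ with $\hat t=1$;
- for each switch, an arc in both of its members with $\hat t=2W$.

Each of these arcs lies in exactly one knapsack of each family.

Let $\mathrm{out}(l)$ be the total of $\hat t$ over the links leaving $l$ and the probe in $l$, if any. Each reading of a wire $u$ by a gate $v$ creates two links leaving $[u,c]$, each with $\hat t=6m_v$. Each knapsack $[v,a,b]$ has one outgoing link, with $\hat t=2m_v$. Since $m_v\ge2$,

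$$\mathrm{out}([u,c])<m_u,\qquad \mathrm{out}([v,a,b])<3m_v. \tag{4}$$

**Outer blocks.** For $i\ge1$, let $v$ be the bit of $x$ in which $x^{i-1}$ and $x^i$ differ. Block $P_i$ has one arc for each of the two switches of $v$. That arc has $\hat t=2M$ and lies only in the member that is active when $x=x^{i-1}$. The blocks $P'_j$ are defined in the same way for the bits of $y$. Part (a) follows by counting.

**The objective.** Fix $i,j$, and let $\mu^*$ be the indicator of the knapsacks active for $(x^i,x^j)$. For a member $l$ of a switch, let $\rho_l$ be $\Delta_l$ minus the total of $\hat t$ over the outer-block arcs of $I_{ij}$ in $S_l$.

Suppose that the bit of this switch has flipped $r$ times along the relevant prefix of the Gray code. By induction on $r$, the active member has $\rho_l=W-rM$ and the other has $\rho_l=W-(r+1)M$. Indeed, a flip subtracts $2M$ from the active member and exchanges the two roles. Since $r\le N-1$, the active member has $2M\le\rho_l\le W$.

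Grouping each link with its head gives

$$\Phi(\mu)=\sum_{\text{switches }\{l,l'\}}\big(2W\mu_l\mu_{l'}-\rho_l\mu_l-\rho_{l'}\mu_{l'}\big)+\sum_{\text{gate knapsacks }l}\Delta_l\mu_l\Big(2\sum_{l'\to l}\mu_{l'}-1\Big)+\sum_{v\text{ final}}\mu_{[v,1]}\mu_{[v,1,1]}. \tag{5}$$

**The minimizer is $\mu^*$.** We show that every binary $\mu\ne\mu^*$ can be strictly improved.

Suppose first that $\mu$ differs from $\mu^*$ on a switch, and let $\rho$ be the value $\rho_l$ of its active member. The term of this switch in (5) equals $-\rho$ under $\mu^*$. In the other three states it equals $-\rho+M$, $0$, or $2W-2\rho+M$, each of which is at least $-\rho+M$. Correcting the switch thus saves at least $M$. By (4), the remaining terms increase by less than $M$.

Otherwise, let $l$ be the first gate knapsack, in a topological order of the links, with $\mu_l\ne\mu^*_l$. Its predecessors have their correct values. If none of them is active, then $\mu^*_l=1$, and the coefficient of $\mu_l$ in its own term is $-\Delta_l$. If one is active, then $\mu^*_l=0$, and that coefficient is at least $\Delta_l$. In both cases, correcting $\mu_l$ saves at least $\Delta_l$. The remaining terms increase by at most $\mathrm{out}(l)<\Delta_l$.

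Hence $\mu^*$ is the unique minimizer.

**The value.** There have been $i+j$ flips in total, and each affects two switches. At $\mu^*$, the first sum in (5) is therefore $-4kW+2M(i+j)$. Each gate has one active knapsack of budget $m_v$ and one of budget $3m_v$, so the second sum is $-4\sum_{\text{gates }v}m_v$. The third sum is $\sum_uC_u(x^i,x^j)$. The budgets add up to $4k(2W-M)+14\sum_{\text{gates }v}m_v$. Lemma B.1 now gives (3), with

$$h_0=4kNM+10\sum_{\text{gates }v}m_v. \tag{6}$$

Finally, the optimal prices are uniquely $\mathbf 1-\mu^*$. Both knapsacks containing probe $u$ have price $1-C_u(x^i,x^j)$, so its reduced cost is $2C_u(x^i,x^j)-1$. By complementary slackness, every optimal realization has the probe at its upper bound when this cost is $1$, and at zero when it is $-1$. This proves (b). □

## Appendix C Proof of Theorem 3.2

*Proof.* (a) For each $s$, increase $p$ one step at a time and maintain the total of $\hat t_e$ for each type on the subpath. Then $h(s,p)$ is the maximum flow value in the following network.

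The source is joined to each $l\in L_1$ with capacity $\Delta_l$, and each $l\in L_2$ is joined to the sink with capacity $\Delta_l$. Each type gives an edge from its $L_1$-knapsack to its $L_2$-knapsack, with the maintained total as capacity. The source or the sink replaces a missing endpoint, and empty knapsacks are omitted.

The network has $O(n^\kappa)$ edges. An exact maximum flow with $m$ edges and $O(B)$-bit integer capacities can be computed deterministically in time $m^{1+o(1)}B^{O(1)}$ [19]. Testing all inequalities (1) gives the bound.

(b) Take a circuit with $\nu$ inputs, $g\ge\nu$ gates and depth $D$. We may assume that $\nu$ is large. Put $k=\lfloor\nu/(2+\kappa)\rfloor$ and $N=2^k$. Split the inputs into $x$ and $y$, of $k$ bits each, and a remainder $z$. There are $q=2^{\nu-2k}\le8N^\kappa$ values of $z$.

Let $C$ consist of one copy of the circuit for each value of $z$, with that value substituted into the gates. All copies share the inputs $x,y$. Then $C$ has $q$ outputs, $qg$ gates and depth at most $D$.

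Apply Theorem 3.1. For an absolute constant $c_1\ge1$, the route has at most $c_1gN$ arcs and at most $c_1gN^\kappa$ types. This count includes the type of the arcs without deviation, which lie in no knapsack. Add such arcs at the start until $n=\lceil(c_1g)^{1/\kappa}N\rceil$. There are now at most $n^\kappa$ types.

Apply Proposition 1 with $A_i=h_0+2Mi$ and $A'_j=2Mj$. By (3), the route is robust feasible if and only if every output of $C$ is zero on every $(x,y)$. This holds exactly when the original circuit is unsatisfiable.

We have $B=O(D+\nu+\log g)=O(g)$ and $n=Ng^{O(1)}$. Constructing and checking the route therefore takes time

$$N^{2+\kappa-\varepsilon}g^{O(1)}\le2^{(1-\varepsilon/(2+\kappa))\nu}g^{O(1)}\le2^{(1-\varepsilon/3)\nu}g^{O(1)}.$$

(c) If $D\le\nu/15$, then $24^D\le2^{\nu/3}\le2N$, so $M=O(n^2)$. The $4k$ core arcs of the switches have $\hat t=O(NM)$, and every other arc has $\hat t\le6M$. Together with (6), this gives $G=O(n^3\log n)$ in Proposition 1. All data are then $O(n^4\log n)$, which is at most $n^5$ for large $\nu$. □

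## Appendix D Proof of Theorem 3.3

*Proof.* For each nonempty $S\subseteq\{1,\ldots,k\}$, let $C$ output the parity of the bits of $x$ in $S$, the parity of the bits of $y$ in $S$, and the negations of both. Each parity of two or more bits is obtained from a smaller one by one gate. Thus $C$ has $O(N)$ gates, $4(N-1)$ outputs and depth at most $k$. Theorem 3.1 gives a route with $\Theta(N)$ arcs and polynomially bounded data.

Exactly $2(N-1)$ outputs equal one on every input. Apply Proposition 1 with $A_i=h_0+2(N-1)+2Mi$ and $A'_j=2Mj$. By (3), the route is robust feasible and all $N^2$ subpaths $I_{ij}$ are tight. Algorithm 1 of [4] skips no $s_i$ and does not stop early, so it evaluates all of them.

Two distinct vectors in $\{0,1\}^k$ have different parities on exactly $N/2$ subsets. Counting negations, distinct pairs $(i,j)$ therefore give outputs that differ in at least $N$ positions.

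By Theorem 3.1(b), worst-case realizations for two distinct subpaths $I_{ij}$ differ in at least $N$ coordinates. Likewise, the prices of a primal and dual feasible basis are optimal in (2). Each probe then has nonzero reduced cost, so it is nonbasic at the bound specified by its output. Bases for two distinct subpaths thus differ in at least $N$ labels.

The states generated by a scheme form a tree with one edge per step. Mark one solving state for each $I_{ij}$. For either kind of scheme, any two marked states are at distance at least $N/2$ in the tree. A closed depth-first traversal uses each edge twice and visits all $N^2$ marked states. Its length is at least $N^2\cdot N/2$, so the tree has at least $N^3/4$ edges. □

## Appendix E Proof of Theorem 4.1

### E.1 Affine functions with arbitrary signs

Knapsack weights are nonnegative, but pairs of knapsacks remove this restriction.

**Lemma E.1.** *Let $\phi_e(\theta)=c_e+\sum_{r=1}^Jc_{er}\theta_r$ be finitely many affine functions with integer coefficients. Let $Q$ be a positive integer and $H=1+\sum_{e,r}|c_{er}|$. There is a set $U_K$ with $K=2J$, with one arc for each function and $J$ extra arcs, such that every subpath $I$ containing the extra arcs has worst-case delay*

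$$JHQ+\min_{\theta\in[0,Q]^J}\ \sum_{e\in I}\phi_e(\theta)^+,$$

*where the sum omits the extra arcs. Its data are polynomially bounded in $H$, $Q$ and $\max_e|c_e|$.*

*Proof.* For each $r$, create knapsacks $r$ and $r'$ with budget $H$. Create an extra arc with $\hat t=2HQ$ and weight $2H$ in these two knapsacks. Give arc $e$ weight $(-c_{er})^+$ in $r$, weight $c_{er}^+$ in $r'$, and deviation $\hat t_e=(c_e+Q\sum_rc_{er}^+)^+$.

In (2), the two budgets and the extra arc for $r$ contribute

$$H(\lambda_r+\lambda_{r'})+2H(Q-\lambda_r-\lambda_{r'})^+=HQ+H\,|\lambda_r+\lambda_{r'}-Q|.$$

We can move $(\lambda_r,\lambda_{r'})$ to a nonnegative pair with sum $Q$, at $\ell_1$-distance $|\lambda_r+\lambda_{r'}-Q|$. The other terms increase by at most $H$ times this distance. We may therefore restrict (2) to $\lambda_r=\theta_r$ and $\lambda_{r'}=Q-\theta_r$, with $\theta\in[0,Q]^J$.

If $c_e+Q\sum_rc_{er}^+\ge0$, substitution shows that the term of arc $e$ is $\phi_e(\theta)^+$. Otherwise, both that term and $\phi_e^+$ vanish on the whole box. □

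### E.2 Encoding orthogonality

A $(b,\ell)$-*encoding* of width $\omega$ consists of maps $\alpha,\beta:\{0,1\}^b\to\mathbb Z_{\ge0}^\omega$ and a set $V\subseteq\mathbb Z_{\ge0}$ with the following property. For all $w,z\in\{0,1\}^{b\ell}$, each cut into $\ell$ segments of $b$ bits,

$$w\cdot z=0\iff \Sigma(w,z):=\sum_{f=1}^{\ell}\alpha(w_f)\cdot\beta(z_f)\in V.$$

It is *bounded by $X$* if all entries of the maps, all values of $\Sigma$ and all elements of $V$ are at most $X$. We quote the following unconditional result.

**Lemma E.2** (Saha, Xu and Ye [16, Lemma 3.1]). *There are absolute constants $c_0,\ell_0,\omega$ such that, for all $b\ge1$ and $\ell\ge\ell_0$, there is a $(b,\ell)$-encoding of width $\omega$ bounded by $\lceil\ell^{c_0b\sqrt\ell}\rceil$.*

To compute an encoding, we combine this lemma with one step of Chen's Chinese remainder construction [20].

**Lemma E.3.** *Fix $c\ge1$ and $\delta\in(0,1/2)$. There is a constant $\ell$ such that, for all large $N$, one can tabulate in time $O(N)$ a $(b,\ell)$-encoding of width $\omega$, bounded by $N^\delta$, with $b\ell\ge c\log N$ and $2^{4b}\le N^\delta$.*

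*Proof.* Put $\sigma=\lceil c_0\sqrt\ell\log\ell\rceil+2$, and choose $\ell\ge\ell_0$ so that $4\sigma c/\ell<\delta$. Let

$$d=\lceil c\log N\rceil,\quad b_0=\lceil\tfrac12\log d\rceil,\quad m=\lceil d/(\ell b_0)\rceil,\quad b=mb_0,\quad X=2^{\sigma b_0}.$$

By Lemma E.2, a $(b_0,\ell)$-encoding $(\alpha_0,\beta_0,V_0)$ bounded by $X$ exists. There are $2^{O(\sqrt d\log d)}$ candidate pairs of maps. Each can be tested on all $2^{2\ell b_0}=d^{O(1)}$ pairs of vectors, taking $V_0$ to be the set of values on orthogonal pairs. Exhaustive search thus finds such an encoding in time $N^{o(1)}$.

Since $m\le d\le X$, the prime number theorem gives distinct primes $\pi_1,\ldots,\pi_m\in(X,X^2]$ for large $N$. Cut each $b$-bit segment into $m$ pieces of $b_0$ bits. Define $\alpha$ on the segment as the vector with entries in $[0,\prod_u\pi_u)$ that is congruent, modulo each $\pi_u$, to $\alpha_0$ of piece $u$. Define $\beta$ in the same way.

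Then $\Sigma(w,z)\le\ell\omega X^{4m}=\ell\omega2^{4\sigma b}$. Its residue modulo $\pi_u$ equals the value of the small encoding on the $u$-th pieces, because that value is at most $X<\pi_u$. Now $w\cdot z=0$ holds exactly when the $u$-th pieces are orthogonal for every $u$. So we take $V$ to be the set of integers in $[0,\ell\omega2^{4\sigma b}]$ whose $m$ residues all lie in $V_0$.

Finally, $b\le d/\ell+b_0$, which gives $\ell\omega2^{4\sigma b}\le N^\delta$ for large $N$. All tables can be written in time $N^{\delta+o(1)}$. □

### E.3 The reduction

*Proof of Theorem 4.1.* Let the three lists be $x^0,\ldots,x^{N-1}$, $y^0,\ldots,y^{N-1}$ and $\mathcal Z$. Apply Lemma E.3 with $\delta=\varepsilon/7$, and pad the vectors with zeros to length $b\ell$.

**Tests.** For $z\in\mathcal Z$ and $v\in V$, consider

$$2-2\big(\Sigma(x^i\wedge y^j,z)-v\big)^2, \tag{7}$$

where $\wedge$ is the coordinatewise product. Squaring in order to linearize an equality test follows Williams [21]. The positive part of (7) is $2$ when $\Sigma=v$, and $0$ otherwise. Its sum over $z$ and $v$ is therefore $2Z_{ij}$, where $Z_{ij}$ counts the vectors $z$ that form an orthogonal triple with $x^i$ and $y^j$.

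The encoding of $x^i\wedge y^j$ under $\alpha$ has $\ell\omega$ entries. Expression (7) is an affine function of the monomials of degree one or two in these entries. Its coefficients are even integers that depend only on $(z,v)$. The number of monomials is a constant $J_0$.

Each monomial depends on at most two segments of $x^i$ and the same segments of $y^j$. It can thus be written as $T(u_i+u'_j)$, where:

- $u_i\in[0,2^{2b})$ is an integer recording those bits of $x^i$;
- $u'_j$ is a nonnegative multiple of $2^{2b}$ below $Y=2^{4b}$, recording those bits of $y^j$;
- $T$ is an integer table on $\{0,\ldots,Y-1\}$ with $0\le T<\chi:=\lfloor N^{2\delta}\rfloor+1$.

**Lookups.** For a strictly increasing sequence $\psi(0),\ldots,\psi(Y-1)$ and an address $t\in\{0,\ldots,Y-1\}$, define

$$F_{\psi,t}(\theta)=2\sum_{u=0}^{Y-1}(\theta-\psi(u))^+-(2t+1)\theta.$$

Its slope is at most $-1$ to the left of $\psi(t)$, and at least $1$ to the right. Hence

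$$F_{\psi,t}(\theta)\ge F_{\psi,t}(\psi(t))+|\theta-\psi(t)|,\qquad F_{\psi,t}(\psi(t))=-\psi(t)-2\sum_{u<t}\psi(u). \tag{8}$$

The minimum value is linear in $\psi$, and it equals $-(t+1)^2$ when $\psi(u)=u+1$.

For each monomial, introduce three variables with the following sequences and addresses.

| Variable | Sequence $\psi(u)$ | Address |
|---|---|---|
| $\theta_{(1)}$ | $\chi(u+1)+T(u)$ | $u_i+u'_j$ |
| $\theta_{(2)}$ | $\chi(u+1)-T(u)$ | $u_i+u'_j$ |
| $\theta_{(3)}$ | $2\chi(u+1)$ | $2^{2b}-1-u_i+u'_j$ |

All three sequences are strictly increasing and lie in $[0,Q]$, where $Q=2\chi Y$. At the three minimizers, $(\theta_{(1)}-\theta_{(2)})/2$ equals the monomial. By (8), the three minimum values add up to

$$-2\chi\Big[(u_i+u'_j+1)^2+(2^{2b}-u_i+u'_j)^2\Big]. \tag{9}$$

The table $T$ has cancelled, and so do the products $u_iu'_j$. Thus (9) is a function of $i$ plus a function of $j$.

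**Combining lookups and tests.** There are $J=3J_0$ variables in all. Write $\psi_r$ and $t_r(i,j)$ for the sequence and address of variable $r$. Replace each monomial in (7) by its expression $(\theta_{(1)}-\theta_{(2)})/2$. This gives an affine function $\phi_{z,v}(\theta)$ with integer coefficients. Let $\Lambda$ be one plus the sum of the absolute values of all coefficients of all these functions, and put

$$\Psi_{ij}(\theta)=\Lambda\sum_{r=1}^JF_{\psi_r,t_r(i,j)}(\theta_r)+\sum_{z,v}\phi_{z,v}(\theta)^+.$$

The second sum is $\Lambda$-Lipschitz in the $\ell_1$-norm. By (8), $\Psi_{ij}$ is therefore minimized at $\theta_r=\psi_r(t_r(i,j))$, a point of $[0,Q]^J$. Its minimum is $2Z_{ij}$ plus $\Lambda$ times the sum of (9) over the monomials.

**The route.** Apply Lemma E.1, with the arcs arranged as a staged route.

- The core contains the extra arcs, all functions $\phi_{z,v}$, all functions $2\Lambda(\theta_r-\psi_r(u))$, and the function $\Theta-\Lambda\sum_r(2t_r(0,0)+1)\theta_r$.
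- Block $P_i$ contains the single function $\Theta-2\Lambda\sum_r\big(t_r(i,0)-t_r(i-1,0)\big)\theta_r$.
- Block $P'_j$ contains the single function $\Theta-2\Lambda\sum_r\big(t_r(0,j)-t_r(0,j-1)\big)\theta_r$.

Here $\Theta=2\Lambda JYQ$, so every function containing $\Theta$ is nonnegative on the box and equals its positive part there.

Each address is a function of $i$ plus a function of $j$, so the differences telescope. The positive parts of the functions on $I_{ij}$ add up to $\Psi_{ij}+(1+i+j)\Theta$. Lemma E.1 and (9) give

$$h_{ij}=A_i+A'_j+2Z_{ij},$$

where each of the integers $A_i,A'_j$ is computed from (9) in a constant number of operations. By Proposition 1, we obtain a route that is robust feasible if and only if there is no orthogonal triple.

The number of knapsacks is $K=6J_0$, which depends only on $c$ and $\varepsilon$. The route has at least $N$ arcs and at most $O(N|V|+Y)=O(N^{1+\delta})$ arcs. Its data are polynomially bounded, and it is built in time $N^{1+\delta+o(1)}$. The assumed algorithm checks it in time

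$$O\big(N^{(1+\varepsilon/7)(3-\varepsilon)}\big)=O\big(N^{3-\varepsilon/2}\big).\qquad\square$$
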